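# Lemke's Method—How Small Can a Nondegenerate Covering Vector Be?

Claude

*Autonomous unpublished manuscript*

ABSTRACT

Let $\mathbf M$ be a matrix of order $n$ with nonzero principal minors. Broyden's analysis of Lemke's method needs a vector $\mathbf d$ such that no vector $\mathbf M_{SS}^{-1}\mathbf d_S$ has a zero element. We ask how nearly this can be achieved when the elements of $\mathbf d$ are nonzero integers of absolute value at most $2^\ell$, chosen with full knowledge of $\mathbf M$. It is shown that, as $\ell$ and $n/\ell$ tend to infinity, the number of simultaneous zeros that the worst matrix can force is $(1+o(1))n/\ell$. The lower bound is attained by P-matrices, which are obtained by a probabilistic argument. It follows that an integer vector satisfying Broyden's condition may need elements exponentially large in $n$. For large $\ell$ and $n/\ell$ there is even a single P-matrix problem on which every positive integer covering vector bounded by $2^\ell$ leads Lemke's method along an arc that is degenerate in at least $n/(5\ell)$ indices. By contrast, reciprocals of primes of size $O(n^3\log n)$ always suffice.

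## 1. INTRODUCTION

Given a real matrix $\mathbf M$ and a vector $\mathbf q$ of order $n$, the *linear complementarity problem* LCP($\mathbf q,\mathbf M$) asks for a vector $\mathbf x$ with

$$\mathbf x\ge\mathbf 0,\qquad \mathbf w=\mathbf{Mx}+\mathbf q\ge\mathbf 0,\qquad \mathbf x^T\mathbf w=0. \tag{1}$$

The *multiplicity* of a solution is the number of indices $i$ with $x_i=w_i=0$, and the solution is *degenerate* if this number is positive. The matrix is *nondegenerate* if its principal minors are nonzero, and is a *P-matrix* if they are positive.

Lemke's method [9] selects a *covering vector* $\mathbf d>\mathbf 0$ and follows solutions of LCP($\mathbf q+\vartheta\mathbf d,\mathbf M$) from large $\vartheta$ towards $\vartheta=0$. Broyden [2] described these solutions as a graph, for nondegenerate $\mathbf M$, under the following condition:

$$\mathbf M_{SS}^{-1}\mathbf d_S\ \text{ has no zero element, for every nonempty index set } S. \tag{2}$$

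When (2) holds, degeneracy is confined to the nodes. The arcs at a node are then found from two auxiliary problems whose order is the multiplicity of that node. An equivalent condition on the right-hand side is used to associate an orientation of the cube with a P-matrix problem [6].

Almost every real vector satisfies (2), as follows from the work of Eaves [4]. Megiddo and Chandrasekaran [11] showed that the classical perturbation for avoiding degeneracy can be carried out with rational numbers of polynomial length. Since (2) excludes at most $n2^{n-1}$ hyperplanes, counting also gives an admissible integer vector with about $n$ bits per element. These results are upper bounds. They leave open whether a careful choice, made after inspecting $\mathbf M$, could always use small integers, and we know of no earlier lower bound that excludes this.

The covering and avoidance of lattice points by subspaces has been studied by Bárány, Harcos, Pach, and Tardos [1] and by Henk and Thiel [8], among others. There the subspaces are arbitrary. Here exponentially many of them are determined by only $n^2$ numbers, and the matrix must remain nondegenerate.

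We show that counting nevertheless gives the right answer in the worst case. When $\ell$ and $n/\ell$ are large, integers bounded by $2^\ell$ can always reduce the multiplicity on arcs to about $n/\ell$ (Theorem 2), and for certain P-matrices they can do no better (Theorem 3). At the cost of a constant factor, $\mathbf q$ too may be fixed before $\mathbf d$ is chosen (Theorem 4). The obstruction disappears if the elements of $\mathbf d$ may have different denominators (Theorem 5).

Subset sums were used by Chandrasekaran, Kabadi, and Murty [3] to show that degeneracy is hard to detect. They are our main tool too, but we need one matrix that supplies solvable subset-sum equations for every small $\mathbf d$.

NOTE. Logarithms are to base 2. We write $D(N)$ for the set of integer vectors, of the order required by the context, whose elements satisfy $1\le|d_i|\le N$. A vector with a zero element violates (2) trivially. Since (2) is unaffected by scaling $\mathbf d$, the results also apply to fixed-point numbers.

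## 2. DEGENERATE ARCS AND AN UPPER BOUND

We first measure the extent to which (2) fails.

DEFINITION. For nondegenerate $\mathbf M$, let $\mu(\mathbf d,\mathbf M)$ be the largest number of zero elements in any one of the vectors $\mathbf M_{SS}^{-1}\mathbf d_S$.

Thus (2) says that $\mu(\mathbf d,\mathbf M)=0$. Taking $S=\{i\mid w_i=0\}$ shows that no solution of LCP($\mathbf d,\mathbf M$) has multiplicity greater than $\mu(\mathbf d,\mathbf M)$.

As in [2], an *arc* is the set of all solutions of LCP($\mathbf q+\vartheta\mathbf d,\mathbf M$), as $\vartheta$ varies, for which $\mathbf x$ and $\mathbf w$ have given supports, provided that this set contains more than one $\mathbf x$. The multiplicity is constant on an arc.

THEOREM 1. *Let $\mathbf M$ be nondegenerate and let $\mathbf d$ have no zero element. Then $\mu(\mathbf d,\mathbf M)$ is the largest multiplicity, over all $\mathbf q$, of an arc of* LCP($\mathbf q+\vartheta\mathbf d,\mathbf M$).

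*Proof.* Let $\mathbf x\neq\mathbf x'$ lie on one arc, with parameters $\vartheta$ and $\vartheta'$, and let $S$ be the set on which $\mathbf w$ vanishes. Then $\mathbf M_{SS}(\mathbf x-\mathbf x')_S=(\vartheta'-\vartheta)\mathbf d_S$. Hence $\vartheta\ne\vartheta'$, and $\mathbf M_{SS}^{-1}\mathbf d_S$ vanishes at every degenerate index.

Conversely, given $S$, let $\mathbf u$ be $\mathbf M_{SS}^{-1}\mathbf d_S$ extended by zeros, so that $\mathbf u\ne\mathbf 0$. Let $\mathbf x^*$ and $\mathbf w^*$ be the indicator vectors of $\{i\mid u_i\ne0\}$ and of the complement of $S$, and put $\mathbf q=\mathbf w^*-\mathbf{Mx}^*-\mathbf d$. For $\vartheta$ near 1 the vectors $\mathbf x^*-(\vartheta-1)\mathbf u$ lie on an arc. Its degenerate indices are the zeros of $\mathbf u_S$. ∎

In particular, for such vectors Broyden's condition cannot be weakened if all arcs are to be nondegenerate for every $\mathbf q$. The next theorem is the routine counting bound.

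THEOREM 2. *Let $\mathbf M$ be nondegenerate and of order $n$. Then*

(a) *some positive $\mathbf d\in D(n2^{n-1}+1)$ satisfies* (2), *and*

(b) *for each integer $\ell\ge3$, some positive $\mathbf d\in D(2^\ell)$ satisfies $\mu(\mathbf d,\mathbf M)<n/(\ell-\log(2\ell))$.*

*Proof.* Choose $\mathbf d$ uniformly from $\{1,\dots,N\}^n$. There are $\binom nt2^{n-t}$ pairs of index sets $Z\subseteq S$ with $|Z|=t$. The vanishing of $\mathbf M_{SS}^{-1}\mathbf d_S$ on $Z$ imposes $t$ independent linear equations, and so has probability at most $N^{-t}$. Hence some $\mathbf d$ has $\mu(\mathbf d,\mathbf M)<t$ whenever

$$\binom nt2^{n-t}<N^t. \tag{3}$$

For (a), take $t=1$. For (b), take $N=2^\ell$ and $t=\lceil n/(\ell-\log(2\ell))\rceil$. Since $t\ge n/\ell$, we have $\binom nt\le(en/t)^t<(4\ell)^t$. The left side of (3) is therefore less than $2^n(2\ell)^t\le N^t$. ∎

## 3. RANDOM SUBSET SUMS

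The lower bound needs three lemmas. The first says that slightly more than $b$ random weights will probably represent a given $b$-bit target, even if the weights are altered by amounts fixed in advance. Its proof adapts the growth argument of Lueker [10]; the corresponding fact for finite groups goes back to Erdős and Rényi [5]. For positive integers $b$ and $h$, put

$$m(b,h)=b+12\bigl(2h+2+\lceil\log(6b)\rceil\bigr).$$

LEMMA 1. *Let $B=2^b$ and $m=m(b,h)$. There are fixed signs $\sigma_1,\dots,\sigma_m$ and random integers $a_1,\dots,a_m$ in $[0,12bB)$ with the following property. For any fixed integers $e_1,\dots,e_m,\tau$ with $|e_j|\le B$ and $0\le\tau\le2B$, the equation*

$$\sum_{j\in J}\sigma_j(a_j+e_j)=\tau$$

*has a solution $J\subseteq\{1,\dots,m\}$ with probability at least $1-2^{-h}$.*

*Proof.* We enlarge a set $A$ of attainable sums inside a finite set $\Omega$. Write $\rho=|A|/|\Omega|$ and $\varphi=1/\rho-1$. Suppose that a step increases $\rho$ by a random amount $X$, where $0\le X\le\rho$ and, conditionally on the past, $\mathrm EX=\gamma\rho(1-\rho)$. Since $1/\rho-1/(\rho+X)\ge X/(2\rho^2)$, the new value $\varphi'$ satisfies

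$$\mathrm E\varphi'\le(1-\gamma/2)\varphi. \tag{4}$$

All random choices below are independent. For $j\le b$, put $\sigma_j=1$ and choose $a_j$ uniformly from $\{B,\dots,2B-1\}$. Take $\Omega$ to be the residues modulo $B$, begin with $A=\{0\}$, and at step $j$ replace $A$ by $A\cup(A+a_j+e_j)$. The shift is uniform modulo $B$, so (4) holds with $\gamma=1$. Initially $\varphi=B-1$. After $b$ steps, therefore, $\mathrm E(B/|A|)<2$.

Now let $W=3bB$ and $\Omega=\{0,\dots,W-1\}$. The integer subset sums of the first $b$ weights $a_j+e_j$ lie in $\Omega$ and are at least as numerous as their residues. Taking these sums as the new set $A$ gives $\mathrm E\varphi<6b$.

The remaining indices are used in pairs $(j,j')$, with both or neither placed in $J$. Put $\sigma_j=1$, $\sigma_{j'}=-1$, and $a_{j'}=2W$, and choose $a_j$ uniformly from $\{0,\dots,4W-1\}$. The pair contributes $v=a_j-2W+e_j-e_{j'}$. This is uniform on $4W$ consecutive integers, which include all those in $(-W,W)$. Replace $A$ by $(A\cup(A+v))\cap\Omega$. Each missing point is added with probability $\rho/4$, so (4) holds with $\gamma=1/4$.

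Since $(7/8)^6<1/2$, after $6(h+1+\lceil\log(6b)\rceil)$ pairs we have $\mathrm E\varphi\le2^{-h-1}$. By Markov's inequality, $\rho\ge1/2$ except with probability at most $2^{-h-1}$. Once $\rho\ge1/2$, each of the last $6(h+1)$ pairs adds $\tau$, if it is still missing, with probability at least $1/8$. They all fail with probability at most $2^{-h-1}$. ∎

The second lemma provides an exact divisibility.

LEMMA 2. *Let $\ell\ge6$, $N=2^\ell$, and $m_0=6\ell+2$. Let $f_0,\dots,f_{m_0}$ be independent and uniform on $\{0,\dots,N^5-1\}$. For any fixed $(e_0,\dots,e_{m_0})\in D(N)$, with probability at least $1-2N^{-2}$ there are a set $J\subseteq\{1,\dots,m_0\}$ and an integer $\lambda$ such that*

$$N^6+f_0-\sum_{j\in J}f_j=\lambda\Bigl(e_0+\sum_{j\in J}e_j\Bigr). \tag{5}$$

*Any such $\lambda$ satisfies $0<|\lambda|<2N^6$, and is positive if all the $e_j$ are positive.*

*Proof.* Since $m_0+1\le N$, the left side of (5) lies strictly between $0$ and $2N^6$. This proves the last assertion.

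Because $e_1\ne0$, the sum $e_0+\sum_Je_j$ is nonzero for at least $2^{m_0-1}=2N^6$ sets $J$. Its absolute value is at most $N^2$. Some nonzero value $v$ is therefore taken on a family of at least $N^4$ sets.

If the $f_j$ were exactly uniform modulo $|v|$, the left sides of (5) for these sets would be uniform and pairwise independent modulo $|v|$. By Chebyshev's inequality, the probability that none is divisible by $v$ would be at most $|v|/N^4\le N^{-2}$. The actual joint distribution of the residues is within total variation distance $(m_0+1)|v|/N^5\le N^{-2}$ of the uniform one. Adding the two bounds proves the lemma. ∎

In both lemmas the $e_j$ are fixed before the random choice, whereas $\mathbf d$ will be chosen after the matrix. The order is reversed by a standard sampling argument (compare Newman [13]).

LEMMA 3. *Let $\mathcal E$ be a finite set, and suppose that a random object fails to suit each fixed member of $\mathcal E$ with probability at most $2^{-h}$. If $k_0\le k$ are positive integers with*

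$$k_0h>k+\log|\mathcal E|, \tag{6}$$

*then there is a list of $k$ objects such that, for every member of $\mathcal E$, fewer than $k_0$ entries of the list fail to suit it.*

*Proof.* Take $k$ independent samples. The probability that some $k_0$ of them fail for a common member of $\mathcal E$ is at most $|\mathcal E|2^k2^{-k_0h}<1$. ∎

## 4. THE LOWER BOUND

We can now prove the principal theorem. Suppose that some variable were known to equal 1. Its column could then add the weights of Lemma 1 to the elements of $\mathbf d$, and each block of slightly more than $\ell$ indices would produce one zero. The equations $\mathbf P_{SS}\mathbf x_S=\mathbf d_S$ contain no constants other than $\mathbf d$, however, so the value 1 must itself be produced from $\mathbf d$. We use Lemma 2 to make one variable the reciprocal of an integer, and Lemma 1 to make a second variable equal to 1. The cost of these two steps is shared among many blocks.

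THEOREM 3. *For every $\varepsilon\in(0,1)$ there is a constant $C$ with the following property. For all integers $\ell\ge C$ and $n\ge C\ell$ there is a P-matrix*

$$\mathbf P=\begin{bmatrix}\mathbf P_{11}&\mathbf 0\\ \mathbf P_{21}&\mathbf I\end{bmatrix}$$

*of order $n$, with integer elements of absolute value at most $2^{9\ell}$, such that the following hold for $t=(1-\varepsilon)n/\ell$ and every $\mathbf d=(\mathbf d_1,\mathbf d_2)\in D(2^\ell)$.*

(a) *There are a set $S$ of indices of $\mathbf P_{11}$ and a vector $\mathbf u$ vanishing outside $S$ such that $\mathbf d_1-\mathbf P_{11}\mathbf u$ vanishes on $S$ and $\mathbf d_2-\mathbf P_{21}\mathbf u$ has at least $t$ zero elements. Consequently $\mu(\mathbf d,\mathbf P)\ge t$.*

(b) *If $\mathbf d>\mathbf 0$, then* LCP($\mathbf d,-\mathbf P$) *has a solution of multiplicity at least $t$.*

*Proof.* Fix an integer $r\ge120$ with $33/r\le\varepsilon$, and let $\ell$ be sufficiently large in terms of $r$. Put

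$$N=2^\ell,\quad k_0=2r\ell,\quad k=rk_0,\quad m_0=6\ell+2,\quad m_1=m(8\ell,9\ell),\quad m_2=m(\ell,\lceil\ell/r\rceil).$$

For large $\ell$,

$$m_0\le7\ell,\qquad m_1\le225\ell,\qquad m_2+1\le(1+25/r)\ell,\qquad km_0<N. \tag{7}$$

*The coefficients.* We apply Lemma 3 three times.

(i) The vector $\mathbf f$ of Lemma 2 *suits* $(e_1,\dots,e_{m_0})\in D(N)$ if (5) is solvable for every integer $e_0$ with $1\le|e_0|\le N$. The probability of failure is at most $2N\cdot2N^{-2}=2^{-(\ell-2)}$.

(ii) Let $\sigma'_j$ and $c_j$ be the signs and weights of Lemma 1 for $b=8\ell$ and $h=9\ell$. The vector $\mathbf c$ *suits* $(e_1,\dots,e_{m_1})\in D(N)$ if

$$\sum_{j\in J}\sigma_j'(c_j+\lambda e_j)=N^8+\lambda(1-e_0) \tag{8}$$

is solvable for all integers $\lambda,e_0$ with $0<|\lambda|<2N^6$ and $1\le|e_0|\le N$. Here $|\lambda e_j|\le N^8$ and the right side lies in $[0,2N^8]$, so Lemma 1 applies. The probability of failure is at most $8N^7\cdot N^{-9}\le2^{-\ell}$.

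(iii) Let $\sigma_j$ and $a_j$ be the signs and weights of Lemma 1 for $b=\ell$ and $h=\lceil\ell/r\rceil$. The vector $\mathbf a$ *suits* $(e_0,\dots,e_{m_2})\in D(N)$ if

$$\sum_{j\in J}\sigma_j(a_j+e_j)=N+e_0 \tag{9}$$

is solvable. The probability of failure is at most $2^{-\ell/r}$.

With these three failure bounds, the left sides of (6) are $2r\ell(\ell-2)$, $2r\ell^2$, and $2\ell^2$. By (7), the corresponding values of $\log|\mathcal E|$ are at most $7\ell(\ell+1)$, $225\ell(\ell+1)$, and $(1+25/r)\ell(\ell+1)$. Since $r\ge120$ and $k$ is linear in $\ell$, inequality (6) holds in each case for large $\ell$. We obtain three lists $\mathbf f_g$, $\mathbf c_g$, $\mathbf a_g$, $1\le g\le k$. In each list, fewer than $k_0$ entries fail to suit any given vector.

*The matrix.* We first construct a matrix $\mathbf Q$. The elements of $\mathbf x$ are named, in order,

$$\xi_g\ (g\le k),\quad y_j\ (j\le m_0),\quad z_j\ (j\le m_1),\quad \eta_g\ (g\le k),\quad v_{ij}\ (i\le r^3,\ j\le m_2),\quad \omega_i\ (i\le r^3).$$

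Square brackets denote the corresponding elements of other vectors. Define $\mathbf Q$ by writing out $\mathbf w=\mathbf d-\mathbf{Qx}$:

$$\begin{aligned}
w[\xi_g]&=d[\xi_g]-(N^6+f_{g0})\xi_g+\textstyle\sum_jy_j,\\
w[y_j]&=d[y_j]-y_j+\textstyle\sum_gf_{gj}\xi_g,\\
w[z_j]&=d[z_j]-z_j+\textstyle\sum_gc_{gj}\xi_g,\\
w[\eta_g]&=d[\eta_g]-\eta_g-N^8\xi_g+\textstyle\sum_j\sigma'_jz_j,\\
w[v_{ij}]&=d[v_{ij}]-v_{ij}+\textstyle\sum_ga_{gj}\eta_g,\\
w[\omega_i]&=d[\omega_i]-\omega_i+N\textstyle\sum_g\eta_g-\sum_j\sigma_jv_{ij}.
\end{aligned} \tag{10}$$

The elements of $\mathbf Q$ are integers of absolute value at most $N^9$. By (7), its order is

$$n_0=2k+m_0+m_1+r^3(m_2+1)\le(r^3+30r^2)\ell. \tag{11}$$

The matrix is block lower triangular. Its first diagonal block belongs to the variables $\xi$ and $y$, and the others are identity matrices. Multiply the $y$ columns of the first block by $kN^5$. The result has a positive diagonal and is strictly diagonally dominant by rows, because $N^6>m_0kN^5$ and $kN^5>\sum_gf_{gj}$. The first block is thus a P-matrix, and so is $\mathbf Q$.

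*The zeros.* Let $\mathbf d\in D(N)$. For more than $(r-2)k_0$ values of $g$, the vector $\mathbf f_g$ suits $(d[y_j])_j$ and $\mathbf c_g$ suits $(d[z_j])_j$. Say that $g$ *serves* $i$ if $\mathbf a_g$ suits $(d[\omega_i],d[v_{i1}],\dots,d[v_{im_2}])$. There are fewer than $r^3k_0$ pairs $(g,i)$ for which this fails. Hence one of the values of $g$ just described fails to serve at most $r^3/(r-2)\le2r^2$ indices $i$. Fix this $g$.

Choose solutions of the three subset-sum equations as follows:

- $J_0$ and $\lambda$ solve (5) for $\mathbf f_g$, with $e_0=d[\xi_g]$ and $e_j=d[y_j]$.
- $J_1$ solves (8) for $\mathbf c_g$ and this $\lambda$, with $e_0=d[\eta_g]$ and $e_j=d[z_j]$.
- For each served $i$, the set $J_{2i}$ solves (9) for $\mathbf a_g$, with $e_0=d[\omega_i]$ and $e_j=d[v_{ij}]$.

Put

$$\begin{gathered}
\xi_g=1/\lambda,\qquad y_j=d[y_j]+f_{gj}/\lambda\quad(j\in J_0),\qquad z_j=d[z_j]+c_{gj}/\lambda\quad(j\in J_1),\\
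\eta_g=1,\qquad v_{ij}=d[v_{ij}]+a_{gj}\quad(i\text{ served},\ j\in J_{2i}).
\end{gathered} \tag{12}$$

Let $S$ consist of the variables listed in (12), and set all other variables to zero. The elements of $\mathbf w$ belonging to the listed $y$, $z$, and $v$ vanish by definition. Equation (5) gives $w[\xi_g]=0$, and (8) gives $w[\eta_g]=0$. Thus $\mathbf w$ vanishes on $S$. Finally, (9) gives $w[\omega_i]=\omega_i=0$ for every served $i$, and there are at least $r^3-2r^2$ of these.

If $\mathbf d>\mathbf 0$, then $\lambda>0$, so $\mathbf x\ge\mathbf 0$. For $g'\ne g$, equations (8) and (10) give

$$w[\eta_{g'}]=d[\eta_{g'}]+\lambda^{-1}\bigl(N^8+\lambda(1-d[\eta_g])\bigr)>0.$$

For unserved $i$ we have $w[\omega_i]=d[\omega_i]+N>0$. Each remaining element of $\mathbf w$ outside $S$ is, by (10), an element of $\mathbf d$ plus nonnegative terms. Hence $\mathbf x$ solves LCP($\mathbf d,-\mathbf Q$).

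*Arbitrary order.* Take $C\ge r(r^3+30r^2)$, so that $n\ge rn_0$. Let $\mathbf P$ be the direct sum of $\lfloor n/n_0\rfloor$ copies of $\mathbf Q$ and an identity matrix, permuted so that the variables $\omega$ come last. Apply the preceding construction to each copy, set the additional variables to zero, and let $\mathbf u$ be $\mathbf x$ without the variables $\omega$. By (11), the number of zeros obtained is at least

$$\Bigl\lfloor\frac n{n_0}\Bigr\rfloor(r^3-2r^2)\ge\Bigl(1-\frac1r\Bigr)\frac{r-2}{r+30}\cdot\frac n\ell\ge\Bigl(1-\frac{33}r\Bigr)\frac n\ell\ge t.$$

This proves (b) and the first assertion of (a). If $S'$ consists of $S$ and all the served variables $\omega_i$, then $\mathbf x_{S'}=\mathbf P_{S'S'}^{-1}\mathbf d_{S'}$. Hence $\mu(\mathbf d,\mathbf P)\ge t$. ∎

COROLLARY 1. *As $\ell\to\infty$ and $n/\ell\to\infty$,*

$$\max_{\mathbf M}\ \min_{\mathbf d\in D(2^\ell)}\mu(\mathbf d,\mathbf M)=(1+o(1))\frac n\ell,$$

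*where $\mathbf M$ ranges over the nondegenerate matrices of order $n$. The formula remains true if $\mathbf M$ is restricted to P-matrices, or $\mathbf d$ to positive vectors, or both. For nondegenerate $\mathbf M$ and positive $\mathbf d$, it also remains true if $\mu$ is replaced by the largest multiplicity of a solution of* LCP($\mathbf d,\mathbf M$).

*Proof.* Combine Theorems 2(b) and 3. ∎

COROLLARY 2. *Let $H(n)$ be the least $H$ such that every nondegenerate matrix of order $n$ admits an integer vector satisfying* (2) *with all $|d_i|\le H$. There is a constant $c>0$ such that, for all sufficiently large $n$,*

$$2^{cn}\le H(n)\le n2^{n-1}+1.$$

*The lower bound holds already for P-matrices.*

*Proof.* Use Theorem 2(a), and Theorem 3 with $\varepsilon=1/2$ and $\ell=\lfloor n/C\rfloor$. ∎

## 5. ONE PROBLEM FOR ALL SMALL COVERING VECTORS

The degenerate arc supplied by Theorem 1 belongs to a vector $\mathbf q$ that depends on $\mathbf d$. In practice $\mathbf q$ is given first, and one might hope to choose $\mathbf d$ so that the path avoids the offending index sets. We rule this out by coupling the matrix of Theorem 3 to a triangular problem whose path visits every index set. Exponentially long paths of this kind are due to Murty [12]; we include the version needed here.

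THEOREM 4. *There is a constant $C$ such that, for all integers $\ell\ge C$ and $n\ge C\ell$, there are an integer P-matrix $\mathbf M$ and an integer vector $\mathbf q$ of order $n$ with the following property. For every positive $\mathbf d\in D(2^\ell)$, the problem* LCP($\mathbf q+\vartheta\mathbf d,\mathbf M$) *has an arc of multiplicity at least $n/(5\ell)$ extending over an interval of positive values of $\vartheta$.*

*Proof.* Let $N=2^\ell$. Take $\mathbf P$ from Theorem 3 with $\varepsilon=1/10$, order $\lfloor(n-1)/2\rfloor$, and $2\ell+1$ in place of $\ell$. For sufficiently large $C$ this is permissible and gives $t\ge n/(5\ell)$. Let $\nu$ be the order of $\mathbf P_{11}$.

For a scalar $s$ and a vector $\mathbf y$ of order $\nu$, define

$$\kappa_1=2s-1,\qquad\kappa_{j+1}=4y_j-2\kappa_j-1.$$

Then $\mathbf y-\boldsymbol\kappa=\mathbf{Ly}+\mathbf g+s\mathbf h$ for a unit lower triangular integer matrix $\mathbf L$ and integer vectors $\mathbf g,\mathbf h$. The solution of LCP($\mathbf g+s\mathbf h,\mathbf L$) has $y_j=\max(\kappa_j,0)$, and hence $\kappa_{j+1}=2|\kappa_j|-1$. This map takes each of $(-1,0)$ and $(0,1)$ onto $(-1,1)$, so every pattern of strict signs of $\boldsymbol\kappa$ occurs for some $s\in(0,1)$. Thus every index set is the support of a nondegenerate solution for some such $s$.

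Define $\mathbf M$ and $\mathbf q$ by writing out $\mathbf w=\mathbf{Mx}+\mathbf q+\vartheta\mathbf d$, where $\mathbf 1$ is the vector of ones:

$$\begin{aligned}
w_0&=x_0-1+\vartheta d_0,\\
\mathbf w_1&=\mathbf{Lx}_1+\Gamma(\mathbf g+x_0\mathbf h)+\vartheta\mathbf d_1,\\
\mathbf w_2&=\mathbf{Lx}_1+\Gamma(\mathbf g+x_0\mathbf h)+\mathbf P_{11}(\mathbf x_2-\mathbf x_1)+N(1-x_0)\mathbf 1+\vartheta\mathbf d_2,\\
\mathbf w_3&=\mathbf P_{21}(\mathbf x_2-\mathbf x_1)+\mathbf x_3+\vartheta\mathbf d_3.
\end{aligned} \tag{13}$$

The positive integer $\Gamma$ is chosen below. The matrix is block lower triangular with diagonal blocks $1,\mathbf L,\mathbf P_{11},\mathbf I$, and so is a P-matrix. Its order is at most $n$, and we raise it to $n$ by adding independent equations $w_i=x_i+\vartheta d_i$.

Let $\mathbf d\in D(N)$ be positive, and put

$$\mathbf e_1=\mathbf d_2-\mathbf d_1+Nd_0\mathbf 1,\qquad\mathbf e_2=\mathbf d_3.$$

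Then $(\mathbf e_1,\mathbf e_2)\in D(2N^2)$. Let $S$ and $\mathbf u$ be given by Theorem 3(a) for this vector. Choose $s\in(0,1)$ such that LCP($\mathbf g+s\mathbf h,\mathbf L$) has a nondegenerate solution $\mathbf x^*$ with support $S$, and let $\mathbf w^*$ be its complementary vector.

For $\vartheta$ near $\vartheta^*=(1-s)/d_0>0$, put $x_0=1-\vartheta d_0$, so that $x_0>0$ and $w_0=0$. Determine $\mathbf x_1$ by requiring it to vanish outside $S$ and $\mathbf w_1$ to vanish on $S$. Put $\mathbf x_2=\mathbf x_1-\vartheta\mathbf u$. Equations (13) then give

$$\mathbf w_2=\mathbf w_1+\vartheta(\mathbf e_1-\mathbf P_{11}\mathbf u),\qquad\mathbf w_3=\mathbf x_3+\vartheta(\mathbf e_2-\mathbf P_{21}\mathbf u). \tag{14}$$

Thus $\mathbf x_2$ vanishes outside $S$ and $\mathbf w_2$ vanishes on $S$.

At $\vartheta=\vartheta^*$, the vectors $\mathbf x_1,\mathbf x_2$ differ from $\Gamma\mathbf x^*$, and $\mathbf w_1,\mathbf w_2$ differ from $\Gamma\mathbf w^*$, by vectors independent of $\Gamma$. For large $\Gamma$, the first two are therefore positive on $S$ and the last two are positive outside $S$. These inequalities persist near $\vartheta^*$. There are only finitely many $\mathbf d$, so one value of $\Gamma$ works for all of them.

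Finally, take $\mathbf w_3$ and $\mathbf x_3$ to be the positive and negative parts of $\vartheta(\mathbf e_2-\mathbf P_{21}\mathbf u)$, and set the added variables to zero. This satisfies (14) and gives solutions with constant supports for $\vartheta$ near $\vartheta^*$. They lie on an arc, since $x_0$ varies. By Theorem 3(a), its multiplicity is at least $t$. ∎

A P-matrix problem has exactly one solution for each $\vartheta$ (see [2, Theorem 10]). Every run of Lemke's method that reaches $\vartheta=0$ must therefore pass along this arc, however ties are broken. Taking $\ell=\lfloor n/C\rfloor$ gives, for large $n$, a single problem on which every positive integer covering vector that avoids degenerate arcs has an exponentially large element.

## 6. UNIT FRACTIONS

It might be inferred from Corollary 2 that an admissible vector must have a long description. This is not so. The following proof uses Hölder's inequality to bound the concentration of a sum, in the manner of Halász [7].

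THEOREM 5. *Let $\Pi$ be any set of $R=n^2(n+3)$ primes greater than $n$. Every real nondegenerate matrix of order $n$ admits a vector satisfying* (2) *whose elements are reciprocals of members of $\Pi$. In particular, denominators of size $O(n^3\log n)$ suffice.*

*Proof.* Choose the $d_j$ independently and uniformly from $\{1/p\mid p\in\Pi\}$. Suppose that (2) fails, and let $S$ be a minimal offending set. Let $\mathbf y^T$ be a row of $\mathbf M_{SS}^{-1}$, with index $i$ say, such that $\mathbf y^T\mathbf d_S=0$, and let $U=\{j\mid y_j\ne0\}$.

If $i\notin U$, then $\mathbf y_U^T\mathbf M_{UU}=\mathbf 0^T$, which is impossible. Hence $i\in U$ and $\mathbf y_U^T$ is a row of $\mathbf M_{UU}^{-1}$. Minimality gives $U=S$, and clearly $|S|\ge2$. It is therefore enough to avoid, for each $s\ge2$, at most $s\binom ns$ homogeneous equations with exactly $s$ nonzero coefficients.

Consider one such equation and put $r=\lfloor s/2\rfloor$. Let $\psi$ be the characteristic function of $d_1$, and let $\langle F\rangle=\lim_{T\to\infty}(2T)^{-1}\int_{-T}^TF(\tau)\,d\tau$. This mean is unchanged by a nonzero scaling of $\tau$. Since $|\psi|\le1$, Hölder's inequality applied to $2r$ of the factors gives

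$$\Pr(\mathbf y^T\mathbf d_S=0)=\Bigl\langle\prod_{j\in S}\psi(y_j\tau)\Bigr\rangle\le\bigl\langle|\psi|^{2r}\bigr\rangle=\Pr(d_1+\dots+d_r=d_{r+1}+\dots+d_{2r}).$$

A relation $\sum_pc_p/p=0$ with integer coefficients forces $p$ to divide $c_p$ for each $p$. Since all our primes exceed $r$, the last two sums are equal only if their terms agree up to order. This has probability at most $r!/R^r$.

As $s\binom ns r!\le n^s$, the probability that (2) fails is at most

$$\sum_{r\ge1}\frac{n^{2r}+n^{2r+1}}{R^r}=\frac{n+1}{n+2}<1.$$

The final assertion follows by taking the first $R$ primes greater than $n$. ∎

## 7. CONCLUSIONS AND FURTHER OUTLOOK

The condition that confines degeneracy to the nodes of the solution graph holds for almost all real vectors, yet for some P-matrices it fails at every integer point of an exponentially large cube. When $\ell$ and $n/\ell$ are large, the worst-case multiplicity left by the best vector in $D(2^\ell)$ is asymptotic to $n/\ell$. Inspecting the matrix thus gives no asymptotic improvement on the guarantee obtained from a random choice. Inspecting $\mathbf q$ as well improves the guarantee for positive vectors by at most a constant factor. Theorem 5 shows that these limits come from requiring a common denominator.

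Three questions remain. We have shown that $\log H(n)$ is of order $n$, but have not determined the constant, because the preliminary part of our construction is no longer negligible when $\ell$ is proportional to $n$. We have not tried to optimize the constant $1/5$ of Theorem 4, and do not know whether it can approach 1. Finally, our matrices are obtained by sampling and are not symmetric, and it would be of interest to find explicit examples, or symmetric positive definite ones.
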